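\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[subsection]
\newtheorem{lemma}{Lemma}[subsection]
\newtheorem{corollary}{Corollary}[subsection]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[subsection]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}

\title{A Note on the Critical Dimension for Distribution-Free Improvement of Isotonic Regression Under Exchangeable Symmetric Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider $p$ location parameters $\theta_1\le\dots\le\theta_p$ observed with exchangeable, centrally symmetric errors. For $p=2$, Garg and Misra (2023) showed that a Stein type estimator, the isotonic regression of the data, improves on the best location equivariant estimator whatever the error density. We ask whether it can itself be improved without knowledge of that density. For $p=2$ it cannot, under any one of their convex losses. Under squared error it cannot be improved for $p=3$, and for $p=4$ it cannot be improved by an almost everywhere continuous estimator. For every $p\ge5$ we construct a continuous estimator whose squared error risk is never larger, under all such error laws with finite variance, and is smaller at every parameter point if the errors have full support. Thus, under squared error and among almost everywhere continuous estimators, the critical dimension is exactly five. At constant parameter vectors our gain is at least a fixed, very small, multiple of the variance of the centred errors. No measurable improvement has such a uniform gain if $p\le4$, or, in any dimension, if it must be valid under all the losses at once.
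\end{abstract}

\section{Introduction}

Ordered location parameters arise, for instance, as mean responses to increasing doses of a drug. The experimenter is then often sure of the ordering and unsure of the error distribution. The standard estimator is isotonic regression, the Euclidean projection $\Pi(X)$ of the data $X$ onto the cone of nondecreasing vectors. It needs no knowledge of the error law, and it does not increase any loss that is a sum of one convex function of the coordinate errors. See Robertson et al.\ (1988, Chapter 1) and van Eeden (2006) for background.

The decision theoretic study of this estimator has mostly concerned particular models. Kumar and Sharma (1988) treated two ordered normal means. Garg and Misra (2023) considered all bivariate densities with $f(z_1,z_2)=f(z_2,z_1)=f(-z_1,-z_2)$ and a general even convex loss. They obtained two kinds of improvement over the best location equivariant estimator $X$. Their Brewster--Zidek type estimator depends on the density and the loss. Their Stein type estimator, which is $\Pi(X)$, depends on neither. They emphasised this robustness and proposed the multivariate case as a problem. It is natural to ask whether robust improvement ends at $\Pi(X)$.

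When more is known about the errors, projections onto cones can often be improved. For normal errors see Sengupta and Sen (1991) and Shao and Strawderman (1996). The closest results to ours that we know in the literature are those of Ouassou and Strawderman (2002) and Fourdrinier et al.\ (2006), who shrink the projection under spherically symmetric errors. For unrestricted parameters and sign-invariant errors, Xu (1997) improved on $X$ using moment information or a residual vector. The model of Garg and Misra has only a finite symmetry group, and we assume neither known moments nor a residual vector. In other directions, Cohen and Kushary (1998) studied admissibility of restricted maximum likelihood estimators with respect to a whole class of losses in a given model, and Soloff et al.\ (2019) found the exact risk of $\Pi(X)$ at constant parameters under all exchangeable errors.

In this paper we prove that distribution-free improvement of $\Pi(X)$ is impossible in low dimensions, and we find the dimension at which this stops being true. Under squared error, $\Pi(X)$ is admissible among almost everywhere continuous estimators, in the model with unknown exchangeable symmetric density, if and only if $p\le4$. Continuity is needed only for $p=4$, and for $p=2$ the loss may be any of those of Garg and Misra. The proof for $p=4$ adapts the stepwise Bayes method of nonparametric admissibility (see Meeden et al.\ 1989) to a lattice. At each step it uses the method of Blyth (1951) with a two-dimensional recurrence argument, in the spirit of Brown (1971). The estimator for $p\ge5$ applies a shrinkage of the James and Stein (1961) type whenever the two middle observations are out of order.

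Section 2 sets up the model. Section 2.1 contains the impossibility results for $p\le4$, Section 2.2 the construction for $p\ge5$, and Section 2.3 a limit, valid in every dimension, on improvement under all losses. Section 3 specialises to the normal model, and Section 4 records what remains open.

\section{Distribution-free improvement for order restricted location parameters}

Let $p\ge2$ and
\[
X=\theta+Z,\qquad \theta\in\Theta_0=\{\theta\in\R^p:\theta_1\le\dots\le\theta_p\}.
\]
Let $\Gamma$ be the group generated by the coordinate permutations and the map $z\mapsto-z$.

\medskip\noindent\textbf{Assumption D1:} The law $P$ of $Z$ is invariant under $\Gamma$, and $E\|Z\|^2<\infty$.

\medskip\noindent
Let $\mathcal P$ be the class of these laws, and $\mathcal P_0$ the subclass having a bounded density with compact support. The loss is
\[
L(\theta,a)=\sum_{i=1}^pW(a_i-\theta_i),\qquad a\in\R^p .
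\]

\noindent\textbf{Assumption D2:} $W:\R\to[0,\infty)$ is convex and even, and vanishes only at $0$.

\medskip\noindent
Squared error is the case $W(t)=t^2$. The risk of a measurable estimator $\delta$ is denoted by $R_P(\theta,\delta)$. We call $\delta$ a \emph{competitor} if
\[
R_P(\theta,\delta)\le R_P(\theta,\Pi),\qquad\forall\,\theta\in\Theta_0,\ P\in\mathcal P_0 .
\]
It has a \emph{uniform gain} if, under squared error and for some $c>0$,
\begin{equation}\label{gain}
R_P(0,\Pi)-R_P(0,\delta)\ge c\,E\|Z-\bar Z\one\|^2,\qquad\forall\,P\in\mathcal P_0 .
\end{equation}
Here $\one=(1,\dots,1)$ and $\bar Z$ is the average of the coordinates of $Z$. The impossibility results use only $\mathcal P_0$, so they hold for every larger class of laws. The construction is valid on all of $\mathcal P$.

We use the following standard facts (Robertson et al.\ 1988, Chapter 1). The map $\Pi$ is positively homogeneous, commutes with the addition of multiples of $\one$, and preserves the sum of the coordinates. It is nonexpansive in the Euclidean and the maximum norms. On each of its level sets, $\Pi x$ equals the average of $x$. Moreover,
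\begin{gather}
(x-\Pi x)\cdot y\le0\quad\forall\,y\in\Theta_0,\qquad (x-\Pi x)\cdot\Pi x=0,\label{polar}\\
x_i\ge x_{i+1}\ \Longrightarrow\ (\Pi x)_i=(\Pi x)_{i+1}.\label{pool}
\end{gather}
We write $H=\{x:\sum_i x_i=0\}$, and $e_1,\dots,e_p$ for the standard basis.

\subsection{Impossibility of Improvement for $p\le4$}

Requiring a function $\delta_*:\R^p\to\R^p$ to be no worse than $\Pi$ whenever $Z$ is uniform on an orbit $\Gamma z$ gives the inequalities
\begin{equation}\label{orbit}
\sum_{x\in\theta+\Gamma z}L(\theta,\delta_*(x))\le\sum_{x\in\theta+\Gamma z}L(\theta,\Pi x),
\qquad\forall\,\theta\in\Theta_0,\ z\in\R^p .
\end{equation}
These laws have no density, so we first relate them to $\mathcal P_0$. Let $\zeta$ be uniform on $[-1,1]^p$ and let $\gamma$ be independent of $\zeta$ and uniform on $\Gamma$. For $\tau>0$, let $P_{z,\tau}\in\mathcal P_0$ be the law of $\gamma z+\tau\zeta$, and put $\delta_\tau(x)=E\delta(x+\tau\zeta)$.

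\begin{lemma}\label{smooth}
Let $\delta$ be a competitor for each $W$ in a nonempty family of functions satisfying (D2). Suppose that every $\delta_*$ satisfying \eqref{orbit} for all these $W$ agrees with $\Pi$ on a set $B$. Then, as $\tau\downarrow0$,
\begin{itemize}
\item[(i)] $\delta_\tau(x)\to\Pi x$ for every $x\in B$; in particular, $\delta=\Pi$ almost everywhere if $B=\R^p$;
\item[(ii)] $R_{P_{z,\tau}}(\theta,\Pi)-R_{P_{z,\tau}}(\theta,\delta)\to0$ for each of these $W$, whenever $\theta\in\Theta_0$ and $\theta+\Gamma z\subset B$.
\end{itemize}
\end{lemma}

\begin{proof}
The risks of $\delta$ on $\mathcal P_0$ are finite and $W$ grows at least linearly, so $\delta$ is locally integrable. By Jensen's inequality,
\begin{equation}\label{jensen}
\frac1{|\Gamma z|}\sum_{x\in\theta+\Gamma z}L(\theta,\delta_\tau(x))
\le R_{P_{z,\tau}}(\theta,\delta)\le R_{P_{z,\tau}}(\theta,\Pi)
\longrightarrow\frac1{|\Gamma z|}\sum_{x\in\theta+\Gamma z}L(\theta,\Pi x).
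\end{equation}
Taking $\theta=0$ and $z=x$ shows that $\sup_{\tau\le1}\|\delta_\tau(x)\|<\infty$ for each $x$. Suppose that $x\in B$ and $\delta_{\tau_k}(x)\to a$ along a sequence $\tau_k\downarrow0$. By Tychonoff's theorem, the functions $\delta_{\tau_k}$ have a cluster point $\delta_*$ for pointwise convergence. By \eqref{jensen} it satisfies \eqref{orbit}, so $a=\delta_*(x)=\Pi x$. This gives the convergence in (i), and Lebesgue's differentiation theorem gives the rest of (i). Part (ii) follows from (i) and \eqref{jensen}.
\end{proof}

The choice $z=0$ shows that every solution of \eqref{orbit} agrees with $\Pi$ on $\Theta_0$. Under squared error, with $g=\delta_*-\Pi$, the inequalities become
\begin{equation}\label{quad}
\sum_{x\in\theta+\Gamma z}\bigl\{\|g(x)\|^2+2g(x)\cdot(\Pi x-\theta)\bigr\}\le0 .
\end{equation}
Taking $\theta=\Pi x$ and $z=x-\Pi x$ in \eqref{orbit} also gives
\begin{equation}\label{bound}
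\|g(x)\|^2\le|\Gamma|\,\|x-\Pi x\|^2 .
\end{equation}
If $g$ solves \eqref{quad}, so does $x\mapsto g(sx+a\one)/s$, for $s>0$ and $a\in\R$. Finally, the reflection $\gamma_*x=(-x_p,\dots,-x_1)$ belongs to $\Gamma$, preserves $\Theta_0$ and commutes with $\Pi$. Hence $\gamma_*\delta_*\gamma_*$ solves \eqref{orbit} whenever $\delta_*$ does, and every statement proved for all solutions has a mirror image.

The next lemma solves \eqref{quad} in dimension three.

\begin{lemma}\label{three}
For $p=3$, the only solution of \eqref{quad} is $g\equiv0$.
\end{lemma}

\begin{proof}
By translation, it suffices to prove that $g=0$ on $H$. In this proof every triple stands for its projection on $H$. Put $\omega=(0,0,1)$ and, for $t>0$ and $s>-t/2$,
\[
x(t,s)=(t,0,t+s),\qquad G(t,s)=g(x(t,s))\cdot\omega,\qquad N(t,s)=\|g(x(t,s))\|^2 .
\]
We have $\Pi x(t,s)=(s+t/2)\omega$. So, for $\theta=b\omega$, the point $x(t,s)$ contributes
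\[
N(t,s)+(2s+t-2b)\,G(t,s)
\]
to \eqref{quad}. By \eqref{bound}, $G(t,s)/t$ is bounded.

\emph{Step 1.} Let $s\ge0$, $z=(0,0,t)$ and $b=s+t$. The only points of $\theta+\Gamma z$ outside $\Theta_0$ are $x(t,s)$ and $x(t,s+t)$. Hence
\begin{equation}\label{chain}
N(t,s)+N(t,s+t)\le t\,\{G(t,s)-G(t,s+t)\}.
\end{equation}
Summation gives $\sum_{k\ge0}N(t,s+kt)<\infty$, so $G(t,s+kt)\to0$. Therefore
\begin{equation}\label{mono}
G(t,s)\ge G(t,s+t)\ge0,\qquad s\ge0 .
\end{equation}
Now take $\theta=0$ with the same $z$. Two points of the orbit lie in $\Theta_0$, two have $\Pi x=0$, and the others are $x(t,0)$ and $\gamma_*x(t,0)$. By \eqref{mono} and its mirror image, $g(x)\cdot\Pi x\ge0$ at all six. So \eqref{quad} forces $G(t,0)=0$, and then $G(t,t)=0$ by \eqref{mono}.

\emph{Step 2.} Let $0<\alpha<\beta$, $z=(0,\alpha,\alpha+\beta)$ and $b=\alpha+2\beta$. The points of $\theta+\Gamma z$ outside $\Theta_0$ are the $x(t,s)$ with $(t,s)$ equal to
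\[
(\alpha,\beta),\ \ (\alpha,\alpha+3\beta),\ \ (\beta,\beta),\ \ (\beta,2\alpha+2\beta),\ \ (\alpha+\beta,\alpha+\beta),\ \ (\alpha+\beta,2\beta).
\]
By Step 1, the second, third and fifth contribute nonnegative amounts. Dropping them and all the squares, we obtain
\begin{equation}\label{descent}
(2\alpha+\beta)\,G(\beta,2\alpha+2\beta)+(\beta-\alpha)\,G(\alpha+\beta,2\beta)\le(\alpha+2\beta)\,G(\alpha,\beta).
\end{equation}
Both terms on the left are nonnegative.

Let $K=\sup\{G(t,s)/t:s>2t\}<\infty$. By \eqref{mono}, the supremum may be restricted to $2t<s\le3t$. For such $(t,s)$, put $\beta=t$, $\alpha=s/2-t$ and $u=\alpha/\beta\le1/2$. Then $G(\alpha,\beta)\le K\alpha$, since either $\beta>2\alpha$, or $\beta=2\alpha$ and $G(\alpha,2\alpha)=0$. So \eqref{descent} gives
\[
\frac{G(t,s)}{t}\le\frac{u(u+2)}{2u+1}\,K\le\frac58K .
\]
Thus $K=0$, and $G(t,s)=0$ for $s\ge2t$.

If $t<s<2t$, put $\beta=s/2$ and $\alpha=t-s/2$. By \eqref{descent}, $G(\alpha,\beta)=0$ implies $G(t,s)=0$. Since $\beta/\alpha-1\ge2(s/t-1)$, finitely many such substitutions lead to the range $s\ge2t$. So $G(t,s)=0$ for all $s\ge t$. By \eqref{chain} and reflection,
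\begin{equation}\label{far}
g(x(t,s))=g(\gamma_*x(t,s))=0,\qquad s\ge t .
\end{equation}

\emph{Step 3.} Let $-t/2<s<0$, $z=(0,t,2t)$ and $b=2t+s$. The points of $\theta+\Gamma z$ outside $\Theta_0$ are
\[
x(t,3t+s),\qquad \gamma_*x(-s,t+s),\qquad x(2t,t+s),\qquad x(t,s).
\]
At the first two $g=0$ by \eqref{far}, and at the third $\Pi x=\theta$. The fourth contributes $N(t,s)-3tG(t,s)$. Hence $G(t,s)\ge0$ in this range too.

Every $x\in H\setminus\Theta_0$ with $\Pi x\ne0$ is of the form $x(t,s)$ or $\gamma_*x(t,s)$. Thus $g(x)\cdot\Pi x\ge0$ throughout $H$, and \eqref{quad} with $\theta=0$ gives $g=0$ on $H$.
\end{proof}

For $p=4$ we identify $H$ with $\R^3$ through the orthonormal coordinates
\[
y_1=\tfrac12(x_3+x_4-x_1-x_2),\quad y_2=\tfrac12(x_2+x_4-x_1-x_3),\quad y_3=\tfrac12(x_1+x_4-x_2-x_3).
\]
In these coordinates $\Gamma$ acts by signed permutations, and $\Theta_0\cap H$ is the cone $C=\{y_1\ge y_2\ge|y_3|\}$. Its edges are spanned by $(1,0,0)$ and $(1,1,\pm1)$. Let
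\[
\Lambda=C\cap\bigl(\Z^3\cup(\Z+\tfrac12)^3\bigr),
\]
and put $\iota(\theta)=0$ at the integer points and $\iota(\theta)=1$ at the half-integer points. For $y\in\Z^3$ and $\theta\in\Lambda$, the number
\[
q(y,\theta)=\|y-\theta\|^2+\tfrac14\iota(\theta)
\]
is a nonnegative integer. Let $\rho(y)=\min_{\theta\in\Lambda}q(y,\theta)$, and let $A(y)$ be the set of minimisers. The following identity says that $\Pi y$ is a posterior mean for the weights $w(\theta)=1+\iota(\theta)$.

\begin{lemma}\label{balance}
For every $y\in\Z^3$, $\ \sum_{\theta\in A(y)}w(\theta)(\Pi y-\theta)=0$.
\end{lemma}

\begin{proof}
Put $\mu=\Pi y$ and $r=y-\mu$. By \eqref{polar},
\[
q(y,\theta)-\|r\|^2=\|\mu-\theta\|^2+\tfrac14\iota(\theta)-2r\cdot\theta .
\]
The term $-2r\cdot\theta$ is nonnegative on $C$ and vanishes on the smallest face containing $\mu$. Also, $\mu$ is the orthogonal projection of $y$ onto the span of that face.

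If $\mu\in\Z^3$, then $A(y)=\{\mu\}$ and we are done. This covers the interior of $C$, its vertex and the edge spanned by $(1,0,0)$. Assume now that $\mu\notin\Z^3$.

Suppose that $\mu$ is relatively interior to a two-dimensional face. Then $r$ is a nonzero normal to that face, and $\mu=au+lu'$ with $a\in\Z+\frac12$ and $l\in\Z$, where either
\[
u=(1,1,0),\ u'=(0,0,1),\ a>|l|,\qquad\text{or}\qquad u=(0,1,\pm1),\ u'=(1,0,0),\ l>a>0 .
\]
Two coordinates of $\mu$ are half-integers and one is an integer, so $\|\mu-\theta\|^2+\iota(\theta)/4\ge1/2$. The points attaining equality and satisfying $r\cdot\theta=0$ are the integer points $\mu\pm u/2$ and the half-integer points $\mu\pm u'/2$. All four lie in $C$, because the strict inequalities on $a$ and $l$ hold with a margin of at least $1/2$. They form $A(y)$, and they cancel in pairs.

Suppose finally that $\mu=au$ with $u=(1,1,\pm1)$. Then $a=k+\sigma/3>0$, where $k\in\Z$ and $\sigma=\pm1$. The unique nearest integer point is $ku$, at squared distance $1/3$. The unique nearest half-integer point is $(k+\sigma/2)u$, at squared distance $1/12=1/3-1/4$. Both lie on the edge, so they form $A(y)$. The sum in the lemma is $(\sigma/3-2\sigma/6)u=0$.
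\end{proof}

\begin{lemma}\label{four}
For $p=4$, every solution of \eqref{quad} vanishes on $\mathbb Q^4$.
\end{lemma}

\begin{proof}
By translation and scaling, it suffices to prove that $g(y)=0$ for $y\in\Z^3$. We use induction on $\rho(y)$. If $\rho(y)=0$, then $y\in C$ and $g(y)=0$. Let $k\ge1$, assume that $g=0$ on $\{\rho<k\}$, and put $Y_k=\{y\in\Z^3:\rho(y)=k\}$.

For $\theta\in\Lambda$, the set $\{y-\theta:y\in\Z^3,\ q(y,\theta)=k\}$ consists either of all integer vectors of squared length $k$ or of all half-integer vectors of squared length $k-1/4$. It is therefore a finite union of $\Gamma$-orbits. Summing \eqref{quad} over these orbits and using the induction hypothesis, we get
\begin{equation}\label{level}
\sum_{y\in Y_k:\ \theta\in A(y)}\bigl\{\|g(y)\|^2+2g(y)\cdot(\Pi y-\theta)\bigr\}\le0,\qquad\theta\in\Lambda .
\end{equation}

For large $N$, let $\varphi(\theta)$ equal $1$ for $\|\theta\|\le N$, equal $2-\log\|\theta\|/\log N$ for $N\le\|\theta\|\le N^2$, and vanish elsewhere. Let $\bar\varphi(y)$ be the maximum of $\varphi$ on $A(y)$, and $o(y)$ its maximum minus its minimum there. Below, $K$ denotes constants depending only on $k$. By Lemma \ref{balance}, for $y\in Y_k$,
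\[
\Bigl\|\sum_{\theta\in A(y)}w(\theta)\varphi(\theta)^2(\Pi y-\theta)\Bigr\|
=\Bigl\|\sum_{\theta\in A(y)}w(\theta)\{\varphi(\theta)^2-\bar\varphi(y)^2\}(\Pi y-\theta)\Bigr\|
\le K\bar\varphi(y)\,o(y).
\]
Multiply \eqref{level} by $w(\theta)\varphi(\theta)^2$ and sum over $\theta$. All sums are finite, and we obtain
\[
\sum_{Y_k}\bar\varphi^2\|g\|^2\le2K\sum_{Y_k}\bar\varphi\,o\,\|g\|,
\qquad\text{hence}\qquad
\sum_{Y_k}\bar\varphi^2\|g\|^2\le4K^2\sum_{Y_k}o^2 .
\]

The points of $Y_k$ lie outside $C$ and within distance $\sqrt k$ of it. They are therefore within distance $\sqrt k$ of one of three planes, so at most $Ks^2$ of them have norm at most $s$, for $s\ge1$. Further, $o(y)=0$ unless $N/2\le\|y\|\le2N^2$, and then $o(y)\le K/(\|y\|\log N)$. Summing over dyadic shells gives $\sum_{Y_k}o^2\le K/\log N$. Letting $N\to\infty$ shows that $g=0$ on $Y_k$.
\end{proof}

We can now state the first main result.

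\begin{theorem}\label{low}
Let $\delta$ be a competitor.
\begin{itemize}
\item[(i)] If $p=2$ and $W$ is any fixed function satisfying (D2), then $\delta=\Pi$ almost everywhere.
\item[(ii)] If $p=3$ and the loss is squared error, then $\delta=\Pi$ almost everywhere.
\item[(iii)] If $p=4$ and the loss is squared error, then $\delta=\Pi$ at every continuity point of $\delta$. Moreover, without any continuity assumption, $\delta$ has no uniform gain.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Let $\delta_*$ solve \eqref{orbit} and let $x_1>x_2$. With $\theta=\Pi x$ and $z=x-\theta$, the set $\theta+\Gamma z$ consists of $x$ and the point $(x_2,x_1)\in\Theta_0$. So \eqref{orbit} reduces to $L(\Pi x,\delta_*(x))\le0$. Hence $\delta_*=\Pi$ everywhere, and Lemma \ref{smooth} applies.

(ii) This follows from Lemmas \ref{smooth} and \ref{three}.

(iii) By Lemmas \ref{smooth} and \ref{four}, $\delta_\tau(x)\to\Pi x$ for $x\in\mathbb Q^4$. If $\|\delta-\delta(x_0)\|\le\varepsilon$ on an open neighbourhood of $x_0$, it follows that $\|\Pi x-\delta(x_0)\|\le\varepsilon$ at its rational points, and hence at $x_0$. This proves the first assertion. By Lemma \ref{smooth}(ii), the left side of \eqref{gain} tends to zero along $P_{e_1,\tau}$, whereas $E\|Z-\bar Z\one\|^2\to1-1/p$. This proves the second.
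\end{proof}

\subsection{An Improved Estimator for $p\ge5$}

Throughout this section $p\ge5$ and the loss is squared error. Put
\[
m=\lfloor p/2\rfloor,\quad n=\frac{e_{m+1}-e_m}{\sqrt2},\quad V=\{x\in H:x_m=x_{m+1}\},\quad F=V\cap\Theta_0 .
\]
The orthogonal projection $P_V$ averages coordinates $m$ and $m+1$ and then centres the vector, so it maps $\Theta_0$ into $F$. Let $v$ be the unit vector in the direction $e_m+e_{m+1}-(2/p)\one$, and let $V_0=\{x\in H:x_m=x_{m+1}=0\}$. Then $V=\R v\oplus V_0$ orthogonally, and $\dim V_0=p-3$.

Fix a unit vector $\ell$ in the interior of $F$ relative to $V$, with $\ell\cdot v\ne0$. For nonconstant $\theta\in\Theta_0$,
\begin{equation}\label{cheb}
\ell\cdot\theta=\frac1p\sum_{i<j}(\ell_j-\ell_i)(\theta_j-\theta_i)>0 .
\end{equation}
We can therefore fix $\beta\in(0,1]$ such that
\begin{equation}\label{beta}
\ell\cdot\eta\ge\beta\|\eta\|\ \ \text{for }\eta\in F,\qquad \ell+u\in F\ \ \text{for }u\in V,\ \|u\|\le\beta .
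\end{equation}

Let $\Gamma_0\subset\Gamma$ be generated by the permutations fixing $m$ and $m+1$, together with the map $\gamma_0$ that exchanges these two coordinates and changes all signs. Every element of $\Gamma_0$ fixes $n$, and $\gamma_0$ acts on $V$ as $-I$. The map $\gamma_0$ extends the reflection $(x_1,x_2)\mapsto(-x_2,-x_1)$ used by Garg and Misra (2023).

In the next two lemmas, $z\in H$ is a unit vector and $Z$ is uniform on $\Gamma z$. Write
\[
d=(-n\cdot Z)_+,\qquad U=P_VZ=av+u\ \ (u\in V_0),\qquad Q=\frac{a^2}{9}+\frac{p-5}{p-3}\|u\|^2 .
\]
Let $E_0$ denote averaging over the $\Gamma_0$-orbit of $Z$. The quantities $d$, $\|U\|$ and $Q$ are constant on this orbit, and $0\le Q\le\|U\|^2\le1$. The following lemma is where $p\ge5$ is used.

\begin{lemma}\label{moments}
(i) For every unit vector $\eta\in F$, $\ \|U\|^2-2E_0(\eta\cdot U)^2\ge Q$.

(ii) There is $b\in(0,1]$, not depending on $z$, such that $E[d^2Q]\ge b$ and $E[d^2(\ell\cdot U)^2]\ge b$.
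\end{lemma}

\begin{proof}
Under the permutations fixing $m$ and $m+1$, the number $a$ is fixed, while $u$ has mean zero and is isotropic in $V_0$. So, with $k=(\eta\cdot v)^2=2p\eta_m^2/(p-2)$,
\begin{equation}\label{second}
E_0(\eta\cdot U)^2=ka^2+\frac{1-k}{p-3}\|u\|^2 .
\end{equation}
If $\eta_m\le0$, the first $m+1$ coordinates of $\eta$ are at most $\eta_m$. If $\eta_m\ge0$, the last $p-m+1$ are at least $\eta_m$. In either case some $j\ge(p+1)/2$ coordinates have a sum of absolute value at least $j|\eta_m|$. The Cauchy--Schwarz inequality, applied to the centred indicator of these coordinates, gives $j^2\eta_m^2\le j(p-j)/p$. Hence
\[
k\le\frac{2(p-1)}{(p-2)(p+1)}\le\frac49 ,
\]
and (i) follows from \eqref{second}.

For $\eta=\ell$ we have $0<k\le4/9$, so $E_0(\ell\cdot U)^2$ is at least a fixed positive multiple of $Q$. Also, $E[d^2Q]$ is continuous in $z$. By compactness, it suffices to find for each $z$ one permutation with $d>0$ and $Q>0$. If two entries of $z$ have different absolute values, place them at $m$ and $m+1$ in decreasing order. Then $d>0$ and $a\ne0$. Otherwise, since the entries sum to zero, $p$ is even, so $p\ge6$. Place a positive entry at $m$ and a negative one at $m+1$. Then $d>0$ and $u\ne0$.
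\end{proof}

Define the constants
\begin{gather*}
A=\frac{16}{b},\qquad \varepsilon=\frac{b\beta^2}{64},\qquad r_0=\frac{128}{b\beta^4},\qquad r_1=r_0+1,\\
M=\frac{256\,r_1^3}{\varepsilon^2b^2},\qquad c_0=\frac{b}{72M^4},\qquad c=\frac{c_0}{1+A^2}.
\end{gather*}
They depend only on $p$ and the choice of $\ell$. For $x\in\R^p$, put
\[
t=(-n\cdot x)_+,\quad T=Mt,\quad y=P_Vx,\quad h=\ell\cdot y,\qquad
\psi(T,h)=\begin{cases}0,&h\le0,\\ \sqrt{Th},&0<h\le T,\\ T^2/h,&h>T.\end{cases}
\]
Let $S(x)=0$ if $T=0$, and otherwise let
\begin{equation}\label{S}
S(x)=\Pi\Bigl(\frac{T^2}{T^2+\|y\|^2}\,y+\varepsilon\,\psi(T,h)\,\ell\Bigr).
\end{equation}
By \eqref{pool}, $S(x)\in F$. Also $\|S(x)\|\le2T$, so $S$ is continuous. It is positively homogeneous and unchanged by adding a multiple of $\one$ to $x$. Our estimator is
\begin{equation}\label{est}
\delta^*(x)=\Pi x-c\,S(x)+cA\,\|S(x)\|\,n .
\end{equation}

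The three ingredients deal with three situations. The last term of \eqref{est} separates the pooled middle pair, and it gains when $\theta_{m+1}-\theta_m$ is not small relative to the errors. When that gap is small, the James--Stein term of \eqref{S} gains if $\theta$ is widely spread, and the term $\psi$ gains if it is not.

\begin{lemma}\label{key}
Let $\theta\in\Theta_0$, $\lambda=n\cdot\theta$ and $X=\theta+Z$. Then
\[
\Delta:=E\bigl[S(X)\cdot Z+A\lambda\|S(X)\|\bigr]\ge c_0\,E\|S(X)\|^2 .
\]
Moreover, $\Delta\ge1$ if $\theta$ is constant, and $\Delta>0$ if $X_m>X_{m+1}$ with positive probability.
\end{lemma}

\begin{proof}
Put $\eta=P_V\theta\in F$, $r=\|\eta\|$, $h_0=\ell\cdot\eta$ and $\xi=\ell\cdot U$. Then
\[
y=\eta+U,\qquad h=h_0+\xi,\qquad t=(d-\lambda)_+\le1,\qquad\|S\|\le2M .
\]
In particular $t$ is constant on $\Gamma_0$-orbits, and $(t,U)$ has the same law as $(t,-U)$.

\emph{Case 1: $\lambda\ge b/8$.} Since $\|Z\|=1$ and $A\lambda\ge2$,
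\[
\Delta\ge E\|S\|\ge E\|S\|^2/(2M).
\]
Suppose that $t>0$ at some point of the orbit. By \eqref{cheb}, $h_0>0$, so after applying $\gamma_0$ to $Z$ if necessary we also have $h>0$. The argument of $\Pi$ in \eqref{S} then has positive inner product with $\ell$. By \eqref{polar}, so does $S$. Hence $\Delta>0$.

In the other cases $\lambda<b/8$. Since $t^2\ge d^2-2\lambda$, Lemma \ref{moments}(ii) gives
\begin{equation}\label{tm}
E[t^2Q]\ge\tfrac34b,\qquad E[t^2\xi^2]\ge\tfrac34b .
\end{equation}
We shall use only $\Delta\ge E[S\cdot Z]=E[S\cdot U]$.

\emph{Case 2: $\lambda<b/8$ and $r\ge r_0$.} Here $\|y\|\ge r/2$ and $h_0-1\ge\beta r/2$. Put $\phi=T^2/(T^2+\|y\|^2)$. Since $0<h\le\|y\|$,
\[
\psi(T,h)\ge h\min\{1,T^2/h^2\}\ge h\phi\ge\beta r\phi/2 .
\]
As $\varepsilon\beta^2r_0=2$, this gives $\|\phi U\|\le\beta\varepsilon\psi$. By \eqref{beta}, $\phi U+\varepsilon\psi\ell\in F$. Since also $\phi\eta\in F$, the projection in \eqref{S} has no effect, and
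\[
S=\phi y+\varepsilon\psi\ell .
\]

Let $q=\eta\cdot U$ and $D=T^2+r^2+\|U\|^2$. Then $q^2\le r^2\le D$, so $D(r^2-4)\le D^2-4q^2\le D^2$. The average of $\phi\,y\cdot U$ over the two signs of $U$ is
\[
\frac{T^2}{2}\Bigl\{\frac{\|U\|^2+q}{D+2q}+\frac{\|U\|^2-q}{D-2q}\Bigr\}
=T^2\,\frac{D\|U\|^2-2q^2}{D^2-4q^2}
\ge\frac{T^2}{D}\Bigl\{\|U\|^2-\frac{2q^2}{r^2}-\frac{8}{r^2-4}\Bigr\}.
\]
The factor $T^2/D$ is constant on $\Gamma_0$-orbits. With $w=M^2/(M^2+r^2)$, it satisfies $\frac23t^2w\le T^2/D\le w$. Lemma \ref{moments}(i), applied to $\eta/r$, and \eqref{tm} now give
\[
E[\phi\,y\cdot U]\ge w\Bigl(\frac b2-\frac8{r^2-4}\Bigr)\ge\frac38\,bw .
\]

On $[h_0-1,h_0+1]$ the function $s\mapsto\psi(T,s)$ is continuous and piecewise smooth, with derivative at least $-\min\{1,M^2/s^2\}\ge-8w/\beta^2$. Since $E[\xi\psi(T,h_0)]=0$ and $|\xi|\le1$,
\[
\varepsilon E[\xi\psi(T,h)]=\varepsilon E\bigl[\xi\{\psi(T,h_0+\xi)-\psi(T,h_0)\}\bigr]\ge-\frac{8\varepsilon w}{\beta^2}=-\frac18\,bw .
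\]
Thus $\Delta\ge bw/4\ge b/(8r^2)>0$. On the other hand,
\[
\|S\|\le\frac{M^2}{\|y\|}+\frac{\varepsilon M^2}{h}\le\frac{3M^2}{r}.
\]
Hence $\Delta\ge c_0E\|S\|^2$.

\emph{Case 3: $\lambda<b/8$ and $r<r_0$.} This includes constant $\theta$. Here $\|y\|\le r_1$ and $|\psi(T,h)-\sqrt{Th_+}|\le h_+\le r_1$. The map $\Pi$ is nonexpansive and fixes the nonnegative multiples of $\ell$, so
\[
\bigl\|S-\varepsilon\sqrt{Th_+}\,\ell\bigr\|\le2r_1 .
\]
Since $0\le h_0\le r_0$, the average of $\xi\sqrt{(h_0+\xi)_+}$ over the two signs of $\xi$ is at least
\[
\tfrac12|\xi|\bigl(\sqrt{h_0+|\xi|}-\sqrt{h_0}\bigr)\ge\frac{\xi^2}{4\sqrt{r_1}} .
\]
Using $\sqrt t\ge t^2$, \eqref{tm} and the definition of $M$, we get
\[
\Delta\ge\frac{3\varepsilon b\sqrt M}{16\sqrt{r_1}}-2r_1=r_1\ge1\ge\frac{E\|S\|^2}{4M^2}.
\]
As $c_0\le1/(4M^2)\le1/(2M)$, the three cases prove the lemma.
\end{proof}

This leads to the second main result.

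\begin{theorem}\label{high}
Let $p\ge5$ and let the loss be squared error. The estimator $\delta^*$ in \eqref{est} is continuous, location and scale equivariant, and does not depend on $P$. It satisfies
\[
R_P(\theta,\delta^*)\le R_P(\theta,\Pi),\qquad\forall\,\theta\in\Theta_0,\ P\in\mathcal P .
\]
The inequality is strict whenever $X_m>X_{m+1}$ with positive probability, and so for every $\theta$ if $P$ has full support. At constant $\theta$, the difference of the risks is at least $c\,E\|Z-\bar Z\one\|^2$.
\end{theorem}

\begin{proof}
Continuity and equivariance follow from the properties of $S$ noted above. The risks are finite, because $\|S(X)\|\le2M\|Z\|$. If $S(X)\ne0$, then $X_m>X_{m+1}$, and \eqref{pool} gives $n\cdot(\Pi X-\theta)=-\lambda$. Since $S(X)\in F$, we have $S\cdot n=0$ and, by \eqref{polar}, $S\cdot(\Pi X-\theta)\ge S\cdot Z$. Therefore
\begin{equation}\label{diff}
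\|\Pi X-\theta\|^2-\|\delta^*(X)-\theta\|^2\ge2c\,\{S\cdot Z+A\lambda\|S\|\}-c\,c_0\|S\|^2 .
\end{equation}
The right side depends on $Z$ only through $Z^\circ=Z-\bar Z\one$. It is homogeneous of degree two in $(\theta,Z^\circ)$ and vanishes if $Z^\circ=0$.

By (D1), conditionally on its $\Gamma$-orbit, $Z^\circ$ is uniform on that orbit. If $Z^\circ\ne0$, apply Lemma \ref{key} to $\theta/\|Z^\circ\|$ and $Z^\circ/\|Z^\circ\|$. The conditional expectation of the right side of \eqref{diff} is then at least $c\,\Delta\,\|Z^\circ\|^2$. The three assertions about the risk follow from the three assertions of that lemma.
\end{proof}

Theorems \ref{low} and \ref{high} together determine the critical dimension.

\begin{corollary}
Let the loss be squared error, and let the error law be an unknown member of $\mathcal P$ having a density. Then $\Pi(X)$ is admissible in the class of almost everywhere continuous estimators if and only if $p\le4$. Among all measurable estimators, a competitor with a uniform gain exists if and only if $p\ge5$.
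\end{corollary}

\begin{remark}
The estimator $\Pi(\delta^*(X))$ takes values in $\Theta_0$ and has no larger loss than $\delta^*$. The constant $c$ is extremely small and has not been optimised. We offer $\delta^*$ as a proof of inadmissibility and do not propose it for practical use.
\end{remark}

\subsection{Improvement Under All Loss Functions}

The estimator $\Pi(X)$ improves on $X$ for every error law and every loss, whereas Theorem \ref{high} fixes the loss. A uniform gain cannot be obtained if both kinds of robustness are kept.

\begin{theorem}
Let $p\ge2$. If $\delta$ is a competitor for every $W$ satisfying (D2), then $\delta$ has no uniform gain.
\end{theorem}

\begin{proof}
Let $\delta_*$ satisfy \eqref{orbit} for all $W$. By Lemma \ref{smooth}(ii), applied to $P_{e_1,\tau}$ as before, it suffices to show that $\delta_*=\Pi$ on $\Gamma e_1$. By taking limits, \eqref{orbit} holds also for $W_s(t)=(|t|-s)_+$, $s\ge0$.

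The choice $s=\|x-\theta\|_\infty$ gives $\|\delta_*(x)-\theta\|_\infty\le\|x-\theta\|_\infty$ for all $x$ and all $\theta\in\Theta_0$. Taking $\theta_j=\max_{i\le j}x_i-K$ and then $\theta_j=\min_{i\ge j}x_i+K$, with $K$ large, we get
\[
\min_{i\ge j}x_i\le\delta_{*j}(x)\le\max_{i\le j}x_i .
\]
The same bounds hold for $(\Pi x)_j$. Call the index $j$ \emph{separated} if the two bounds coincide. At such an index, $\delta_{*j}(x)=(\Pi x)_j$.

Let $x=e_k$ and $l=p-k+1$. The indices $j<k$ are separated, and $(\Pi x)_j=1/l$ for $j\ge k$. Take
\[
\theta=\sum_{j\ge k}e_j,\qquad z=x-\theta,\qquad s=\frac{l-1}{l}.
\]
Every $x'\in\theta+\Gamma z$ has the form $\theta\pm\chi$, where $\chi$ is a zero--one vector with $l-1$ ones. No entry of $x'$ in the segment $\{j<k\}$ exceeds an entry in the segment $\{j\ge k\}$, so $\Pi$ acts on the two segments separately. Hence $|(\Pi x')_j-\theta_j|$ is the average of $\chi$ over a level set within a segment. If this average exceeds $s$, then $\chi=1$ on the level set. The level set is then the last one of its segment (for $\theta+\chi$) or the first (for $\theta-\chi$), and its indices are separated.

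Cancelling the separated indices in \eqref{orbit} for $W_s$ thus leaves zero on the right. It follows that $\delta_{*j}(e_k)\ge1/l$ for $j\ge k$. Together with the mirror image, this shows that, throughout $\Gamma e_1$, each coordinate of $\delta_*$ either equals that of $\Pi$ or has the same sign and a larger absolute value. Now \eqref{orbit}, with $\theta=0$, $z=e_1$ and squared error, forces $\delta_*=\Pi$ on $\Gamma e_1$.
\end{proof}

\section{An Application: Multivariate Normal Distribution}

Let $X$ be normal with mean $\theta\in\Theta_0$, common variance $\sigma^2>0$ and common correlation $\varrho\in(-1/(p-1),1)$. Then (D1) holds, and $\Pi(X)$ is the restricted maximum likelihood estimator for any given $\sigma$ and $\varrho$. Take squared error loss.

For $p\ge5$, Theorem \ref{high} shows that $\delta^*$ has smaller risk than $\Pi(X)$ for all $\theta$, $\sigma$ and $\varrho$. The same estimator remains strictly better at every $\theta$ if the errors are instead independent and identically distributed Laplace or logistic variables, or Student variables with more than two degrees of freedom.

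For $p\le4$, Theorem \ref{low} shows that any advantage under normality has a cost elsewhere. Suppose that an almost everywhere continuous estimator has smaller risk than $\Pi(X)$ at even one normal parameter point. Then it differs from $\Pi$ on a set of positive measure, so it has larger risk for some $\theta\in\Theta_0$ and some $P\in\mathcal P_0$. In the bivariate case this holds for every measurable estimator and every loss satisfying (D2).

\section{Conclusions}

In the bivariate model of Garg and Misra (2023), their Stein type estimator admits no further distribution-free improvement, even when the loss is fixed. Under squared error the same holds for three parameters, and for four among almost everywhere continuous estimators. From five parameters onwards, one continuous estimator improves on it for all exchangeable, centrally symmetric errors with finite variance.

Three questions are not settled here. For $p=4$, we have not excluded an improvement that is discontinuous on a set of positive measure, although it could have no uniform gain. The impossibility proofs use dependent errors, so the critical dimension may be smaller if the errors are known to be independent. Finally, for $p\ge4$, we have not excluded an improvement that is valid under all losses at once and has no uniform gain.

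\begin{thebibliography}{99}

\bibitem{Bl} Blyth, C. R. (1951). On minimax statistical decision procedures and their admissibility. \emph{Ann. Math. Statist.} 22, 22--42.

\bibitem{Br} Brown, L. D. (1971). Admissible estimators, recurrent diffusions, and insoluble boundary value problems. \emph{Ann. Math. Statist.} 42, 855--903.

\bibitem{CK} Cohen, A. and Kushary, D. (1998). Universal admissibility of maximum likelihood estimators in constrained spaces. \emph{Statist. Decisions} 16, 131--146.

\bibitem{FSW} Fourdrinier, D., Strawderman, W. E. and Wells, M. T. (2006). Estimation of a location parameter with restrictions or ``vague information'' for spherically symmetric distributions. \emph{Ann. Inst. Statist. Math.} 58, 73--92.

\bibitem{GM} Garg, N. and Misra, N. (2023). A note on simultaneous estimation of order restricted location parameters of a general bivariate symmetric distribution under a general loss function. arXiv:2309.13880.

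\bibitem{JS} James, W. and Stein, C. (1961). Estimation with quadratic loss. \emph{Proc. Fourth Berkeley Symp. Math. Statist. Probab.} 1, 361--379.

\bibitem{KS} Kumar, S. and Sharma, D. (1988). Simultaneous estimation of ordered parameters. \emph{Comm. Statist. Theory Methods} 17, 4315--4336.

\bibitem{MGSV} Meeden, G., Ghosh, M., Srinivasan, C. and Vardeman, S. (1989). The admissibility of the Kaplan--Meier and other maximum likelihood estimators in the presence of censoring. \emph{Ann. Statist.} 17, 1509--1531.

\bibitem{OS} Ouassou, I. and Strawderman, W. E. (2002). Estimation of a parameter vector restricted to a cone. \emph{Statist. Probab. Lett.} 56, 121--129.

\bibitem{RWD} Robertson, T., Wright, F. T. and Dykstra, R. L. (1988). \emph{Order Restricted Statistical Inference}. Wiley.

\bibitem{SS} Sengupta, D. and Sen, P. K. (1991). Shrinkage estimation in a restricted parameter space. \emph{Sankhy\=a Ser. A} 53, 389--411.

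\bibitem{ShS} Shao, P. Y.-S. and Strawderman, W. E. (1996). Improving on the MLE of a positive normal mean. \emph{Statist. Sinica} 6, 259--274.

\bibitem{SGP} Soloff, J. A., Guntuboyina, A. and Pitman, J. (2019). Distribution-free properties of isotonic regression. \emph{Electron. J. Stat.} 13, 3243--3253.

\bibitem{vE} van Eeden, C. (2006). \emph{Restricted Parameter Space Estimation Problems}. Springer.

\bibitem{Xu} Xu, J.-L. (1997). Simultaneous estimation of location parameters for sign-invariant distributions. \emph{Ann. Statist.} 25, 2259--2272.

\end{thebibliography}

\end{document}
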